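# Nonseparable Sample Selection Models in Which Hours Depend on Wages: Identification outside the Odds-Rate Family

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a nonparametric and nonseparable version of the Heckman (1974) model. Hours of work depend on the wage, participation follows a reservation wage rule, and only workers report a wage. Each equation is smooth and monotone in a scalar unobservable, and the two unobservables may be dependent. One continuous variable raises wages and is excluded from the hours equation. We also assume that either some fraction of the population works at every wage or the distribution of the unobservables is analytic. We show that wage effects and labor supply are point identified whenever this distribution is nowhere of the generalized odds-rate form. The condition is testable and holds for every Gaussian copula with nonzero correlation. Under it, the counterfactual wage and hours of each worker are identified, even for changes in covariates that enter both equations. No selection instrument, large support, rank or completeness condition is needed. We also show that identification can fail inside the odds-rate family, and that it can fail if hours are replaced by a participation indicator.

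**JEL-codes:** C14, C24, J22

## 1 Introduction

This paper studies the sample selection model in its original economic form. A person receives a wage offer and chooses hours of work in response to it. The offer is recorded only if she works, and her productivity may be dependent on her taste for work. Heckman (1974) estimated this model under linearity and normality. We ask whether it is identified without them.

Our starting point is Fernández-Val, van Vuuren and Vella (2018), hereafter FVV, who argue that a censored selection variable such as hours is more informative than a participation indicator. They specify a reduced form for hours that is monotone in one unobservable, and use the conditional rank of hours as a control function. When hours respond to wages, however, the reduced form contains both productivity and taste. These collapse to one index in the linear model, but not in general. The rank of hours is then not a valid control function (see Kasy, 2011, and Blundell and Matzkin, 2014). The rank of the wage offer would be valid, as in Imbens and Newey (2009), but it cannot be computed because the offers of nonworkers are missing.

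We show that hours identify the model nonetheless. We assume that both equations are smooth and monotone in scalar unobservables, and that participation follows a reservation wage rule. We need one continuous variable that raises wages and affects hours only through the wage. This is the usual instrument for labor supply, and its support may be arbitrarily short. We also need either that some fraction of the population works at every wage, or that the distribution of the unobservables is analytic. There are three results.

First, the effect of the wage shifter and the slope of labor supply are identified for every distribution of the unobservables that is nowhere of the generalized odds-rate form (Theorem 1). This family consists of the proportional hazards model, which includes independence, and its power-law extensions. Nothing further is required of the two equations. Second, under the same conditions, each worker's counterfactual wage and hours are identified at every covariate value in the support (Theorem 2). This covers variables, such as education, that enter both equations without restriction. It yields the global effects of FVV without their common support assumption. Third, identification can fail inside the odds-rate family (Theorem 3). In the nonanalytic model without covariates, it also fails once hours are dichotomized, provided that participation increases strictly with the wage (Theorem 4).

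Our paper contributes to the literature on selection without parametric assumptions. Most of this literature uses a variable that shifts selection and not the outcome (Das, Newey and Vella, 2003, Newey, 2007). To recover population objects it adds large support (Heckman, 1990) or an analytic copula (Arellano and Bonhomme, 2017). Without such a variable, one obtains bounds (Lee, 2009, Honoré and Hu, 2020), or relies on independence at infinity (D'Haultfœuille and Maurel, 2013) or a linear outcome equation (Kim and Lee, 2025). Recent work on censored selection parametrizes the copula (Chen, Liu, Zhang and Zhou, 2024), assumes that a system of equations is globally injective (Chen, Liu and Zhang, 2025), or retains a selection instrument (Fernández-Val and Hong, 2025, who compare these approaches). Wu and Xin (2024) let selection depend on the outcome through a known or parametric function. Blundell, MaCurdy and Meghir (2007) survey the problem of missing wages in labor supply.

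The closest exclusion restriction is that of D'Haultfœuille (2010). His instrument is independent of selection given the outcome, and he imposes completeness. In our model that independence holds when productivity and taste are independent. We cover the case in which they are not.

Our first step, which differentiates a density with respect to an instrument to obtain a linear system, follows Matzkin (2008, 2015) and Berry and Haile (2018). They study simultaneous equations with an index structure and no selection. Our main difficulty is that the rank condition for our system fails at every wage in the leading cases, including the normal model. We therefore classify its null space, in the spirit of Lie's classification of vector fields on the line, and eliminate the remaining solutions by a conservation argument.

Our model does not nest that of FVV. They allow a vector of unobservables in the wage equation and need no wage shifter. We allow two unobservables in the reduced form for hours, and we also recover structural labor supply.

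Section 2 presents the model. Section 3 contains the identification results, and Section 4 gives a consistent estimator. All proofs are in the Appendix.

## 2 Model

The model is

$$Y=g(X,Z,\varepsilon),\qquad C=\max\{h(Y,Z,\eta),0\}. \tag{2.1}$$

Here $Y$ is the wage offer, $C$ is hours, $X$ is a scalar wage shifter and $Z$ is a vector of covariates of any type. We observe $(X,Z,C)$ always, and $Y$ only if $C>0$. The distribution of the scalars $(\varepsilon,\eta)$, with density $f$, is described by

$$k(e,t):=\int_t^\infty f(e,t')\,dt' .$$

We call $(g,h,k)$ a *structure*. Subscripts $x,y,c,e,t$ denote partial derivatives, and smooth means $C^\infty$.

**Assumption 1 (Model).** $(\varepsilon,\eta)$ is independent of $(X,Z)$. The function $k$ is smooth and $f=-k_t>0$ on $\mathbb R^2$. For each $z$ in the support of $Z$:

(a) The support of $X$ given $Z=z$ is the closure of an open interval $\mathcal X$.

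(b) $g(\cdot,z,\cdot)$ is smooth on $\mathcal X\times\mathbb R$, with $g_x>0$ and $g_e>0$. The range $\mathcal Y$ of $g(x,z,\cdot)$ does not depend on $x$.

(c) $h(\cdot,z,\cdot)$ is smooth on $\mathcal Y\times\mathbb R$, with $h_t>0$, and the range of $h(y,z,\cdot)$ contains $[0,\infty)$. If $h(y,z,t)>0$, then $h(y',z,t)>0$ for all $y'>y$.

The sets $\mathcal X$ and $\mathcal Y$ may depend on $z$, which we suppress whenever it is held fixed. The last part of (c) is the reservation wage rule. It allows labor supply to bend backwards. Unobservables supported on other open intervals, and hours bounded by a time endowment, are covered by monotone relabeling.

Let $G(\cdot,x)$ be the inverse of $g(x,\cdot)$, and let $H(y,\cdot)$ be the inverse of $h(y,\cdot)$ on $[0,\infty)$. For a worker, $\varepsilon=G(Y,X)$ and $\eta=H(Y,C)$. The data are summarized by

$$S(y,c\mid x):=\partial_y\,\mathbb P(Y\le y,\ C>c\mid X=x),\qquad c\ge0 .$$

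Two structures are *observationally equivalent* if they generate the same $S$ for every $z$.

The control function of FVV rests on the ranking of individuals by desired hours being the same at all $x$. In (2.1) this requires that $h_yg_e/h_t$, evaluated at $y=g(x,e)$, does not depend on $x$. We do not impose this.

## 3 Identification of objects of interest

We first identify local effects, which are the derivatives of the two equations. We then integrate them to obtain global effects.

### 3.1 Local effects

**Definition 1 (Wage and hours responses).** The wage response and the hours response are

$$v(y,x):=g_x(x,G(y,x))=-\frac{G_x}{G_y},\qquad w(y,c):=h_y(y,H(y,c))=-\frac{H_y}{H_c}.$$

The first is the effect of $X$ on the wage of a person who earns $y$ at $X=x$. The second is the slope of labor supply for a person who works $c>0$ hours at wage $y$. Neither depends on how the unobservables are labeled.

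**Lemma 1 (Transport equation).** Under Assumption 1, $S=G_y\,k(G,H)>0$ and

$$S_x+(vS)_y+v\,w\,S_c=0. \tag{3.1}$$

As $X$ rises, people move across wage levels at speed $v$ and across hours thresholds at speed $vw$. Equation (3.1) says that no one is lost on the way. At a given wage it is indexed by two variables, $(x,c)$, whereas each unknown depends on only one of them. The hours thresholds thus supply the variation that a selection instrument would otherwise provide.

Whether this variation suffices depends on the hazard rate of taste given productivity, $\rho(e,t):=f(e,t)/k(e,t)$. By a *rectangle* we mean a set $I\times(t_1,\infty)$, where $I$ is a nonempty open interval.

**Definition 2 (Odds-rate form).** The unobservables are of the odds-rate form on a rectangle if, for some constant $\gamma$,

$$(\log\rho)_{et}+\gamma\rho_e=0\quad\text{on that rectangle.} \tag{3.2}$$

Equation (3.2) says that $p=1/\rho$ solves $p_t+A(t)p=\gamma$ for some function $A$. Integrating from any $t_2>t_1$ gives the equivalent statement

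$$\mathbb P(\eta>t\mid\varepsilon=e,\ \eta>t_2)=\{1+\gamma\,u(e)s(t)\}^{-1/\gamma}$$

for some functions $u$ and $s$. This is the generalized odds-rate model of Dabrowska and Doksum (1988). For $\gamma=0$ it is read as $\exp\{-u(e)s(t)\}$, the proportional hazards model, which includes independence. The Frank copula has $\gamma=1$.

**Assumption 2 (Dependence).** The unobservables are not of the odds-rate form on any rectangle.

This assumption is testable. The hazard rate of hours among workers with wage $y$ is $r:=-S_c/S=\rho(G,H)H_c$. Hence

$$\partial_x\{(\log r)_c+\gamma r\}=G_xH_c\{(\log\rho)_{et}+\gamma\rho_e\}.$$

Assumption 2 therefore fails exactly when, for some $y$ and $\gamma$, the left-hand side vanishes on an interval of $x$ for all large $c$. In particular, observationally equivalent structures either both satisfy it or both violate it.

**Assumption 3 (Tails).** At least one of the following holds:

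(a) For each $z$, $\sup_{y\in\mathcal Y}H(y,0)<\infty$.

(b) $k$ is real analytic on $\mathbb R^2$.

Part (a) says that some fraction of the population, however small, would work at every wage. The participation probability may still be uniformly close to zero. Part (b) restricts the distribution of the unobservables and leaves $g$ and $h$ merely smooth.

Two solutions of (3.1) differ by a solution of a homogeneous equation. For a rectangle $Q$, let $\mathcal N(Q)$ be the vector space of smooth triples $\xi=(\alpha(e),\beta(t),\kappa(e))$ such that

$$\alpha k_e+\beta k_t+\kappa k=0\quad\text{on }Q. \tag{3.3}$$

The rectangle that is visible at wage $y$ is $Q_y:=I_y\times(H(y,0),\infty)$, where $I_y:=G(y,\mathcal X)$.

**Lemma 2 (Null space).** Under Assumptions 1 and 2, for every rectangle $Q=I\times(t_1,\infty)$:

(i) If $\xi\in\mathcal N(Q)$ is nonzero, then $\alpha$ does not vanish identically on any subinterval of $I$, and $\beta$ does not vanish identically on any half-line $(t',\infty)$.

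(ii) $\dim\mathcal N(Q)\le1$.

We now state the main result.

**Theorem 1 (Identification of local effects).** Let a structure satisfy Assumptions 1–3. Every observationally equivalent structure that satisfies Assumptions 1 and 3 has the same $v$ and $w$, for every $z$.

The proof rests on three observations. First, two structures that agree at one wage agree at all wages. Second, by Lemma 2, two structures that disagree everywhere do so in a single direction. This implies that the gap between their flows of people across a wage level, suitably weighted, is the same at every wage level. Third, the larger of the two weighted flows vanishes in one tail of the wage distribution, so the gap must be zero. Assumption 3 is used only for the third observation.

**Remark 1 (Rank conditions).** The natural rank condition for (3.1) at wage $y$ is $\mathcal N(Q_y)=\{0\}$. If it holds at a single wage, the proof shows that $v$ and $w$ are identified at all wages, for that $z$, without Assumption 3. However, it fails at every wage whenever $k(e,t)=\varphi(e)\Psi(u(e)-s(t))$ with $u',s'\neq0$. This includes the Gaussian copula and the smooth Archimedean survival copulas. Theorem 1 does not require it.

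**Remark 2 (Normality).** Let $(\varepsilon,\eta)$ be standard bivariate normal with correlation $\tau\ne0$, and let $\sigma^2=1-\tau^2$. Then Assumption 3(b) holds, and $\rho=M(u)/\sigma$, where $M$ is the standard normal hazard rate and $u=(t-\tau e)/\sigma$. Since $M'=M(M-u)$, equation (3.2) would make $(1+\gamma)M(u)-u$ constant on an interval. This is impossible because $M$ is not affine on any interval. Theorem 1 therefore applies, whatever $g$ and $h$ are. An analyst facing data from Heckman's model with $\tau\neq0$ needs to know neither that it is linear nor that it is normal.

### 3.2 Global effects

Theorem 1 holds $Z$ fixed. It might seem to say nothing about the effect of $Z$, which shifts both equations freely. The next result shows that the unobservables can be matched across values of $Z$.

**Theorem 2 (Identification of counterfactuals).** Let $(g,h,k)$ and $(\tilde g,\tilde h,\tilde k)$ be two structures as in Theorem 1. There are increasing functions $\Phi$ and $\Theta$, which do not depend on $z$, such that $\tilde G=\Phi\circ G$, and $\tilde H=\Theta\circ H$ for $c>0$. Consequently, for a worker with data $(Y,C,X,Z)$, the counterfactual wage and hours

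$$Y(x,z):=g\big(x,z,G(Y,X,Z)\big),\qquad C(y,z):=\max\big\{h\big(y,z,H(Y,Z,C)\big),0\big\}$$

are identified functions of her data. This holds for every $z$ in the support of $Z$, and every $x\in\mathcal X$ and $y\in\mathcal Y$ at that $z$.

The wage $Y(x,z)$ is identified even if the worker would not work at $(x,z)$. Her reservation wage, $\inf\{y:C(y,z)>0\}$, is identified as well.

Let $\mathcal R$ be the set of types $(e,t)$ who work at some covariate value $(x,z)$, and let $\pi_0:=\mathbb P\{(\varepsilon,\eta)\notin\mathcal R\}$.

**Corollary 1 (Global effects).** Under the conditions of Theorem 1, and for covariate values as in Theorem 2:

(i) The joint distribution of the potential wages $g(x,z,\varepsilon)$ and $(X,Z)$ given $C>0$ is identified. So are the distribution, quantile and (if finite) average structural functions in the selected population, and their counterparts for the treated.

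(ii) $\pi_0$ is identified, and $\mathbb P\{g(x,z,\varepsilon)\le y\}$ lies in an identified interval of length $\pi_0$.

(iii) If the model is restricted to structures that satisfy Assumption 3(b), then $\mathbb P\{g(x,z,\varepsilon)\le y\}$ is point identified.

Part (i) needs no support condition on a control function. Part (iii) extrapolates to people who never work, as does the analytic argument of Arellano and Bonhomme (2017).

### 3.3 Limits to identification

Assumption 2 cannot be dropped, nor replaced by the requirement that the unobservables are dependent.

**Theorem 3 (Failure in the odds-rate family).** There is a continuum of observationally equivalent structures without covariates that satisfy Assumptions 1, 3(a) and 3(b), and whose wage responses differ at every $(y,x)$. They can be chosen with $\varepsilon$ and $\eta$ independent. They can also be chosen with $\rho_e\ne0$ everywhere and $\gamma=1/2$ in (3.2).

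The theorem does not say that every structure in the odds-rate family is unidentified. We leave the classification within this family open.

The last result shows that the censored selection variable is essential.

**Theorem 4 (Binary selection).** Let a structure without covariates satisfy Assumptions 1, 2 and 3(a), with $H_y(y,0)<0$ for all $y$. Suppose that only $(X,D,DY)$ is observed, where $D=1\{C>0\}$. Then for every $(y_0,x_0)\in\mathcal Y\times\mathcal X$, the identified set of $v(y_0,x_0)$ under these assumptions contains an open interval.

FVV find that hours narrow their bounds. Here hours make the difference between bounds and point identification.

## 4 Estimation

For brevity we omit covariates, and we assume a random sample of size $n$. Write $\theta=(G,H,k)$. Let $\mathcal P$ be a set of structures that satisfy Assumptions 1–3 and that contains the true one. We assume that $\mathcal P$ is compact for locally uniform convergence of $\theta$ and its first derivatives.

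Enumerate the sets $A_j=[y_j,y_j']\times(c_j,\infty)\times[x_j,x_j']$ with rational endpoints in $\mathcal Y$, $(0,\infty)$ and $\mathcal X$. Define

$$\psi_j(\theta,x):=1\{x\in[x_j,x_j']\}\int_{y_j}^{y_j'}S^\theta(y,c_j\mid x)\,dy,$$

where $S^\theta=G_y\,k(G,H)$. Let $\widehat\theta$ minimize over $\mathcal P$

$$L_n(\theta):=\sum_{j\ge1}2^{-j}\Big|\frac1n\sum_{i=1}^n\big[1\{(Y_i,C_i,X_i)\in A_j\}-\psi_j(\theta,X_i)\big]\Big|.$$

The indicators are observed because $c_j>0$.

**Theorem 5 (Consistency).** Under these conditions, the responses $\widehat v$ and $\widehat w$ implied by $\widehat\theta$ converge almost surely to $v$ and $w$, uniformly on compact sets.

## 5 Conclusion

This paper shows that the smooth, monotone Heckman model is identified from hours of work and one continuous wage shifter. The result holds under a tail condition, for every distribution of the unobservables that is nowhere of the odds-rate form. It recovers individual wage effects and labor supply, including the effects of covariates that enter both equations. The argument relies on scalar unobservables and on continuously distributed hours. Discrete wage shifters, bunching in hours, rates of convergence and inference remain open.

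## A Proofs of Section 3

### A.1 Lemma 1

By independence and monotonicity,

$$\mathbb P(Y\le y,\ C>c\mid X=x)=\int_{-\infty}^{G(y,x)}k\big(e,H(g(x,e),c)\big)\,de .$$

Differentiating in $y$ gives $S=G_yk$, where $k$ is evaluated at $(G,H)$. Hence $vS=-G_xk$, and

$$S_x=G_{xy}k+G_xG_yk_e,\qquad (vS)_y=-G_{xy}k-G_xG_yk_e-G_xH_yk_t,\qquad vwS_c=G_xH_yk_t .$$

These three terms add to zero. ∎

### A.2 Lemma 2

Since $k_t=-\rho k$, equation (3.3) reads

$$\alpha\,(\log k)_e-\beta\rho+\kappa=0. \tag{A.1}$$

Differentiating in $t$ gives

$$\alpha\rho_e+(\beta\rho)_t=0. \tag{A.2}$$

*Part (i).* Suppose that $\beta=0$ on $(t',\infty)$. Then $\alpha\rho_e=0$ on $I\times(t',\infty)$. If $\alpha$ were nonzero somewhere, $\rho_e$ would vanish on a rectangle, contrary to Assumption 2. So $\alpha\equiv0$, and (A.1) gives $\beta\rho=\kappa$ on $Q$. Taking $t$ large gives $\kappa\equiv0$, and then $\beta\equiv0$. Thus $\xi=0$.

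Next suppose that $\alpha=0$ on a subinterval $I'$. Then $\beta(t)\rho(e,t)=\kappa(e)$ on $I'\times(t_1,\infty)$. If $\beta$ had no zero, we would have $(\log\rho)_{et}=0$ on this rectangle, contrary to Assumption 2. So $\beta$ has a zero. Then $\kappa=0$ on $I'$ and $\beta\equiv0$, and $\xi=0$ by the previous paragraph.

*Part (ii).* Suppose that $\mathcal N(Q)$ has a two-dimensional subspace $\mathcal N_2$. By (i), its second components form a two-dimensional space $\mathcal B$ of functions of $t$. Write $W(a,b):=ab'-a'b$, and let $W_0$ be the Wronskian of a basis of $\mathcal B$. For $a,b\in\mathcal B$, $W(a,b)$ is $W_0$ times the determinant of their coordinates.

Let $p^e(t):=1/\rho(e,t)$ and $\dot p^e:=\partial_ep^e$. For each $e\in I$, some nonzero element of $\mathcal N_2$ has $\alpha(e)=0$. By (A.1), its second component is $\kappa(e)p^e$, and $\kappa(e)\neq0$ by (i). Hence $p^e\in\mathcal B$ for every $e\in I$.

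Multiplying (A.2) by $(p^e)^2$ gives

$$\alpha(e)\,\dot p^e=W(p^e,\beta)\quad\text{for every element of }\mathcal N_2 .$$

Given $e$, choose $\beta\in\mathcal B$ linearly independent of $p^e$. Then $W(p^e,\beta)=(p^e)^2(\beta/p^e)'$ is not identically zero, and it is a multiple of $W_0$. Therefore $W_0\not\equiv0$ and $\dot p^e=\mu(e)W_0$, where $\mu$ is smooth and nowhere zero. Fixing $e_0\in I$,

$$p^e=p^{e_0}+W_0\int_{e_0}^e\mu .$$

This shows that $W_0\in\mathcal B$. It follows that $W(p^e,W_0)=W(p^{e_0},W_0)=-\gamma W_0$, for a constant $\gamma$ that does not depend on $e$. Finally,

$$(\log\rho)_{et}=-\Big(\frac{\dot p^e}{p^e}\Big)'=-\frac{\mu(e)\,W(p^e,W_0)}{(p^e)^2}=\frac{\gamma\,\dot p^e}{(p^e)^2}=-\gamma\rho_e$$

on $Q$. This contradicts Assumption 2. ∎

### A.3 Theorem 1

Fix $z$, and mark the second structure with tildes. The set $\mathcal Y$ is common to both structures because $S>0$. Both satisfy Assumptions 1–3, since Assumption 2 is a property of $S$.

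*Step 1. The difference solves (3.3).* Let $m(y,x):=G_y(\tilde v-v)$, so that $(\tilde v-v)S=mk$. Subtracting the two versions of (3.1) gives

$$m_yk+mG_yk_e+mH_yk_t+(\tilde v\tilde w-vw)G_yH_ck_t=0 .$$

Since $H_y=-wH_c$, the total coefficient of $k_t$ is $G_yH_c\tilde v(\tilde w-w)$. For $e=G(y,x)$ and $t=H(y,c)$, define

$$\alpha(y,e):=\frac m{\tilde v},\qquad\beta(y,t):=H_c(\tilde w-w),\qquad\kappa(y,e):=\frac{m_y}{\tilde vG_y}.$$

These functions are jointly smooth. Dividing the previous equation by $\tilde vG_y$ shows that

$$\xi^y:=\big(\alpha(y,\cdot),\beta(y,\cdot),\kappa(y,\cdot)\big)\in\mathcal N(Q_y).$$

If $v\equiv\tilde v$, then $\alpha\equiv0$, and Lemma 2(i) gives $w\equiv\tilde w$. Suppose instead that $v\not\equiv\tilde v$. After exchanging the two structures if necessary, we have $\tilde v<v$ at some point. We derive a contradiction.

*Step 2. $\xi^y\ne0$ for every $y$.* Fix $y_1$. By continuity, there are a rectangle $Q=I\times(t_1,\infty)$ and an open interval $J\ni y_1$ such that $Q\subset Q_y$ for all $y\in J$. By Lemma 2(i), $\xi^y=0$ if and only if its restriction to $Q$ is zero.

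If $\mathcal N(Q)=\{0\}$, then $\xi^y=0$ throughout $J$. Otherwise, by Lemma 2(ii), $\xi^y=\ell(y)(\alpha_1,\beta_1,\kappa_1)$ on $Q$, for a fixed nonzero triple and a smooth function $\ell$. Choose $x$ such that $G(y_1,x)\in I$ and $\alpha_1(G(y_1,x))\ne0$. Shrink $J$ so that both properties hold for all $y\in J$. At this $x$,

$$m=\ell\,\tilde v\,\alpha_1(G),\qquad m_y=\ell\,\tilde v\,\kappa_1(G)G_y=\frac{\kappa_1(G)}{\alpha_1(G)}\,G_y\,m .$$

This is a linear differential equation in $y$ with a continuous coefficient. So $m(\cdot,x)$, and hence $\ell$, is either identically zero or nowhere zero on $J$.

The set $\{y:\xi^y=0\}$ is therefore both open and closed in the interval $\mathcal Y$. It is not all of $\mathcal Y$, so it is empty. (This step does not use Assumption 3, which proves the claim in Remark 1.)

*Step 3. A single direction.* By Step 2, the functions $\beta(y,\cdot)$ for nearby values of $y$ are nonzero multiples of one another for large $t$, with a smooth factor. Fix $y_0$. Since $\mathcal Y$ is connected, there is a smooth, nowhere zero function $\lambda$ such that, for each $y$,

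$$\beta(y,t)=\lambda(y)\beta(y_0,t)\quad\text{for all sufficiently large }t .$$

The factor is unique by Lemma 2(i). It is positive because $\lambda(y_0)=1$.

If $I_y\cap I_{y'}\neq\emptyset$, then $\xi^y/\lambda(y)-\xi^{y'}/\lambda(y')$ belongs to $\mathcal N(Q_y\cap Q_{y'})$, and its second component vanishes for large $t$. By Lemma 2(i), it is zero. The intervals $I_y$ cover $\mathbb R$. Hence there are smooth functions $\alpha_0$ and $\kappa_0$ on $\mathbb R$ such that $\alpha(y,e)=\lambda(y)\alpha_0(e)$ and $\kappa(y,e)=\lambda(y)\kappa_0(e)$. That is,

$$m=\lambda\,\tilde v\,\alpha_0(G),\qquad m_y=\lambda\,\tilde v\,\kappa_0(G)\,G_y\qquad\text{on }\mathcal Y\times\mathcal X. \tag{A.3}$$

*Step 4. There are numbers $t^*$ and $\beta^*$ such that*

$$\alpha_0(e)\,(\log k)_e(e,t^*)+\kappa_0(e)=\beta^*\rho(e,t^*)\quad\text{for all }e\in\mathbb R. \tag{A.4}$$

Under Assumption 3(a), take $t^*>\sup_yH(y,0)$. By (A.1), equation (A.4) holds on $I_y$ with $\beta(y,t^*)/\lambda(y)$ in place of $\beta^*$. This number is locally constant in $y$ by Step 3, so it is constant.

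Under Assumption 3(b), fix $y$. By Assumption 2, there is a $t>H(y,0)$ such that $\rho_e(\cdot,t)\not\equiv0$ on $I_y$. By (A.2), $\alpha_0\,\rho_e(\cdot,t)$ is analytic on $I_y$. Thus $\alpha_0$ is a continuous quotient of analytic functions, and so it is analytic on $I_y$. By (A.1), so is $\kappa_0$. Hence both are analytic on $\mathbb R$. Take any $t^*>H(y_0,0)$ and $\beta^*=\beta(y_0,t^*)$. Then (A.4) holds on $I_{y_0}$, and by analyticity it holds on $\mathbb R$.

*Step 5. An integrable weight.* Suppose that $\alpha_0(e_0)=0$, and choose $(y,x)$ with $G(y,x)=e_0$. Differentiating the first equation of (A.3) in $y$ and comparing it with the second gives $\alpha_0'(e_0)=\kappa_0(e_0)$. This number is not zero, since otherwise (A.1) at $e_0$ would give $\beta(y,\cdot)\equiv0$. By (A.4), it equals $\beta^*\rho(e_0,t^*)$.

So $\alpha_0'$ has the strict sign of $\beta^*$ at every zero of $\alpha_0$. It follows that $\alpha_0$ has at most one zero. If it has a zero $e_0$, then $\beta^*/\alpha_0(e)$ has the sign of $e-e_0$.

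Let $E:=\{e:\alpha_0(e)<0\}$. This set is nonempty by (A.3), because $\tilde v<v$ somewhere. It is therefore either $\mathbb R$ or a half-line with endpoint $e_0$. Let $\varphi>0$ solve $\varphi'/\varphi=-\kappa_0/\alpha_0$ on $E$. By (A.4),

$$\frac{d}{de}\log\frac{k(e,t^*)}{\varphi(e)}=\frac{\beta^*\rho(e,t^*)}{\alpha_0(e)} .$$

The right-hand side is positive if $E=(e_0,\infty)$ and negative if $E=(-\infty,e_0)$. It does not change sign if $E=\mathbb R$. In every case $E$ has an infinite end toward which $k(\cdot,t^*)/\varphi$ does not decrease. Near that end, $\varphi$ is bounded by a multiple of $k(\cdot,t^*)$. Since $\int k(e,t^*)\,de\le1$, the function $\varphi$ is integrable there.

*Step 6. Conservation.* Fix $x_1<x_2$ in $\mathcal X$. Let $y$ approach the end of $\mathcal Y$ that corresponds to the end of $E$ found in Step 5. Since $G$ is decreasing in $x$, $G(y,x)$ tends to that end of $E$ uniformly in $x\in[x_1,x_2]$. Once $G(y,x)\in E$ for all these $x$, (A.3) gives

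$$\partial_y\{m\,\varphi(G)\}=\varphi(G)\Big\{m_y-\frac{\kappa_0(G)}{\alpha_0(G)}\,G_y\,m\Big\}=0 .$$

So $-m\varphi(G)=q(x)$, where $q$ is continuous, positive and free of $y$. Because $\tilde v>0$, we have $-m=G_y(v-\tilde v)<G_yv=-G_x$. Hence

$$0<\int_{x_1}^{x_2}q(x)\,dx\le\int_{x_1}^{x_2}\varphi(G)(-G_x)\,dx=\int_{G(y,x_2)}^{G(y,x_1)}\varphi(e)\,de\longrightarrow0 .$$

This is a contradiction. ∎

### A.4 Theorem 2

*Step 1. Fixed $z$.* The curve $x\mapsto g(x,e)$ solves $dy/dx=v=\tilde v$, so $\tilde G$ is constant along it. Hence $\tilde G=\Phi_z\circ G$ for an increasing diffeomorphism $\Phi_z$ of $\mathbb R$.

Let $t_z:=\inf_yH(y,0)$. For $t>t_z$, Assumption 1(c) makes $\{y:h(y,t)>0\}$ a nonempty interval that reaches the top of $\mathcal Y$. On it, $y\mapsto h(y,t)$ solves $dc/dy=w=\tilde w$, so $\tilde H$ is constant along this curve. Hence $\tilde H=\Theta_z\circ H$ for $c>0$, where $\Theta_z$ is an increasing diffeomorphism of $(t_z,\infty)$ onto $(\tilde t_z,\infty)$.

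Equating the two expressions for $S$ in Lemma 1 gives

$$k(e,t)=\Phi_z'(e)\,\tilde k\big(\Phi_z(e),\Theta_z(t)\big)\quad\text{on }\mathcal R_z:=\bigcup_yQ_y. \tag{A.5}$$

For $e$ in a compact set, $\mathcal R_z$ contains $(e,t)$ for all large $t$. Under Assumption 3(a), the threshold for $t$ is uniform over $e\in\mathbb R$. For each $t>t_z$, $\mathcal R_z$ contains $(e,t)$ for all large $e$.

*Step 2. Comparing $z$ and $z'$.* Let $\phi:=\Phi_{z'}^{-1}\circ\Phi_z$ and $\vartheta:=\Theta_{z'}^{-1}\circ\Theta_z$. The latter is defined for large $t$ and tends to infinity. By (A.5),

$$k(e,t)=\phi'(e)\,k\big(\phi(e),\vartheta(t)\big) \tag{A.6}$$

whenever $(e,t)\in\mathcal R_z$ and $(\phi(e),\vartheta(t))\in\mathcal R_{z'}$.

Under Assumption 3(a), (A.6) holds for all $e$ once $t$ is large. The same is true under Assumption 3(b). To see this, note that near any $e$, and for a large fixed $t$, (A.6) is an analytic differential equation for $\phi$. So $\phi$ is analytic on $\mathbb R$. For all large $t$, (A.6) holds for $e\in(-1,1)$, and therefore for all $e$.

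Integrating (A.6) over $e\in\mathbb R$ gives $\mathbb P(\eta>t)=\mathbb P(\eta>\vartheta(t))$. Thus $\vartheta(t)=t$ for large $t$. Integrating over $(-\infty,e)$ then gives

$$\mathbb P(\varepsilon\le e,\ \eta>t)=\mathbb P(\varepsilon\le\phi(e),\ \eta>t),$$

so $\phi(e)=e$. Hence $\Phi_z=\Phi_{z'}=:\Phi$.

For any $t>\max(t_z,t_{z'})$, choose $e$ with $(e,t)\in\mathcal R_z\cap\mathcal R_{z'}$. Since $\tilde k$ is strictly decreasing in its second argument, (A.5) gives $\Theta_z(t)=\Theta_{z'}(t)$. The functions $\Theta_z$ are therefore restrictions of one increasing function $\Theta$ on $(\inf_zt_z,\infty)$.

*Step 3. Counterfactuals.* We have $\tilde g(x,z,\Phi(e))=g(x,z,e)$, so $Y(x,z)$ is the same under both structures. Now take $t>\inf_zt_z$. If $t>H(y,z,0)$, then $\tilde h(y,z,\Theta(t))=h(y,z,t)$. Otherwise $\Theta(t)\le\Theta(H(y,z,c))=\tilde H(y,z,c)$ for all $c>0$, and both structures give zero hours. So $C(y,z)$ is also the same. ∎

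### A.5 Corollary 1

Part (i) follows because $g(x,z,\varepsilon)=Y(x,z)$ is an identified function of each worker's data.

For part (ii), note that $\mathcal R=\bigcup_z\mathcal R_z$. The map $(\Phi,\Theta)$ sends $\mathcal R$ onto $\tilde{\mathcal R}$. Differentiating (A.5) in $t$ shows that it carries the density $f$ on $\mathcal R$ to the density $\tilde f$ on $\tilde{\mathcal R}$. Hence $\pi_0$ and $L:=\mathbb P\{g(x,z,\varepsilon)\le y,\ (\varepsilon,\eta)\in\mathcal R\}$ are identified. The interval is $[L,L+\pi_0]$.

For part (iii), (A.5) is an analytic differential equation for $\Phi$, so $\Phi$ is analytic. Fix $e_0$. After exchanging the structures if necessary, $k(e_0,-\infty)\le\Phi'(e_0)\tilde k(\Phi(e_0),-\infty)$. The equation

$$k(e_0,t)=\Phi'(e_0)\,\tilde k\big(\Phi(e_0),\Theta^*(t)\big)$$

then defines an increasing analytic function $\Theta^*$ on $\mathbb R$, which equals $\Theta$ for large $t$. By analyticity, (A.5) holds on $\mathbb R^2$ with $\Theta^*$ in place of $\Theta_z$. Integrating over $(-\infty,e)$ and letting $t\to-\infty$ gives

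$$\mathbb P(\varepsilon\le e)=\mathbb P\big(\tilde\varepsilon\le\Phi(e),\ \tilde\eta>\Theta^*(-\infty)\big).$$

Letting $e\to\infty$ shows that $\Theta^*(-\infty)=-\infty$. So $\tilde\varepsilon$ is distributed as $\Phi(\varepsilon)$, and the two distributions of wage offers coincide. ∎

### A.6 Theorem 3

Let $\mathcal Y=(0,1)$, $\mathcal X=(0,1/2)$ and $B(y):=y(1-y)$. For $a\in[0,1/4]$ define

$$\ell^a:=\frac1{1+aB},\qquad A^a(y):=\int_0^y(\ell^a)^2,\qquad G^a(y,x):=A^a(y)-x\,\ell^a(y)B(y).$$

Then $16/17\le\ell^a\le1$ and $|(\ell^a)'|\le1/4$. Since $(\ell^aB)'=(\ell^a)^2B'$, we have

$$G^a_y=(\ell^a)^2(1-xB')>0,\qquad G^a_x=-\ell^aB<0 .$$

For every $x$, $G^a(\cdot,x)$ maps $\mathcal Y$ onto $(0,b_a)$, where $b_a:=A^a(1)\le1$. The wage response is

$$v^a=\frac{(1+aB)B}{1-xB'},$$

which is strictly increasing in $a$ at every $(y,x)$.

*Dependent unobservables.* Let $k^a(e,t):=(e+t)^{-2}$ on $(0,b_a)\times(t_a,\infty)$, where $t_a\in(0,1)$ solves $t_a(t_a+b_a)=b_a$. Then $-k^a_t$ is a positive probability density. The hazard rate is $\rho=2/(e+t)$, so $\rho_e\neq0$ and (3.2) holds with $\gamma=1/2$. Let

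$$H^a(y,c):=\ell^a(y)(c+10-5y)-A^a(y).$$

The bounds on $\ell^a$ show that $H^a(\cdot,0)$ is bounded, strictly decreasing and larger than $1$. Moreover, $G^a+H^a=\ell^a\,(c+10-5y-xB)$. Hence

$$S=\frac{1-xB'(y)}{\{c+10-5y-xB(y)\}^2},$$

which does not depend on $a$.

*Independent unobservables.* Let $k^a(e,t):=\exp(-t)/b_a$ on $(0,b_a)\times(0,\infty)$, and let

$$H^a(y,c):=c+10-5y+\log\{(\ell^a(y))^2/b_a\}.$$

Here $H^a(\cdot,0)$ is bounded, strictly decreasing and positive. We obtain $S=(1-xB'(y))\exp\{-(c+10-5y)\}$, which again does not depend on $a$.

In both cases, relabeling the unobservables by increasing analytic diffeomorphisms onto $\mathbb R$ gives structures that satisfy Assumptions 1, 3(a) and 3(b). ∎

### A.7 Theorem 4

The distribution of $(D,DY)$ given $X$ is determined by $S(y,0\mid x)$. Since $H_y(y,0)<0$ and $G_x<0$, the map $\Xi(y,x):=(G(y,x),H(y,0))$ is a diffeomorphism of $\mathcal Y\times\mathcal X$ onto an open set $\Omega$.

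Let $\chi$ be smooth with compact support in $\mathcal Y\times\mathcal X$, and such that $\chi_y=0$ and $\chi_x=1$ at $(y_0,x_0)$. Set $G^\delta:=G+\delta\chi$. For small $|\delta|$, we have $G^\delta_y>0$ and $G^\delta_x<0$, and $G^\delta$ equals $G$ outside a compact set. Hence $G^\delta(\cdot,x)$ maps $\mathcal Y$ onto $\mathbb R$, and $\Xi^\delta:=(G^\delta,H(\cdot,0))$ is also a diffeomorphism onto $\Omega$. Define

$$k^\delta:=\Big(\frac{G_y\cdot(k\circ\Xi)}{G^\delta_y}\Big)\circ(\Xi^\delta)^{-1}\ \text{ on }\Omega,\qquad k^\delta:=k\ \text{ elsewhere.}$$

The difference $k^\delta-k$ is smooth and is supported in the compact set $\Xi(\operatorname{supp}\chi)$. It tends to zero with its first derivatives as $\delta\to0$. For small $|\delta|$, $-k^\delta_t$ is therefore a positive probability density.

Every rectangle contains a smaller one on which $k^\delta=k$, so Assumption 2 is preserved. Assumptions 1(c) and 3(a) are preserved because $h$ is unchanged. By construction, $(G^\delta,H,k^\delta)$ generates the same $S(y,0\mid x)$. Its wage response at $(y_0,x_0)$ is $v(y_0,x_0)-\delta/G_y(y_0,x_0)$. ∎

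## B Proof of Section 4

### B.1 Theorem 5

Each $\psi_j$ takes values in $[0,1]$, and $\theta\mapsto\psi_j(\theta,\cdot)$ is continuous in the supremum norm. By compactness and the strong law of large numbers, $L_n$ converges almost surely, uniformly on $\mathcal P$, to the continuous function

$$L(\theta)=\sum_j2^{-j}\big|\mathbb E[\psi_j(\theta_0,X)-\psi_j(\theta,X)]\big|,$$

where $\theta_0$ is the true structure. So every limit point $\theta$ of $\widehat\theta$ satisfies $L(\theta)=0$.

If $S^\theta-S$ were nonzero at some point, it would have a constant sign on a neighborhood, and some term of $L(\theta)$ would be positive. Hence $S^\theta=S$, and by Theorem 1 the responses of $\theta$ are $v$ and $w$. The result follows because the responses are continuous in $\theta$ for locally uniform convergence. ∎
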